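# Estimating the Correlation Clustering Index with Similarity Queries: A Sharp Threshold at 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** The correlation clustering index OPT is the smallest number of disagreements between a partition of $n$ objects and their pairwise binary similarities. We ask how many adaptive similarity queries are needed to estimate it within $\alpha\,\mathrm{OPT}+\varepsilon n^2$. Order of $1/\varepsilon$ queries are necessary for every $\alpha$, and we determine the factor above which they are also sufficient. For every $\alpha>4/3$ we give an algorithm that makes $O(1/\varepsilon)$ queries, independently of $n$. For every $\alpha<4/3$ we prove that $\Omega(\varepsilon^{-3/2})$ queries are necessary, even with unlimited computation, and for $\alpha<96/91$ the bound rises to $\Omega(\varepsilon^{-2})$. The algorithm rests on a way of sampling the value of a near-optimal fractional clustering with a constant expected number of queries.

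## 1 Introduction

An instance of Correlation Clustering (CC) [5] is a set $V$ of $n$ nodes with a symmetric similarity function $\sigma$ taking values in $\{-1,+1\}$. A partition of $V$ errs on a pair if it separates two similar nodes or joins two dissimilar ones. The least possible number of errors is the correlation clustering index OPT. It measures how far the data are from having a cluster structure, and it is the benchmark in the guarantees of CC algorithms.

Bressan, Cesa-Bianchi, Paudice and Vitale [9] study CC when each value of $\sigma$ must be bought with a query. They obtain a clustering with expected error $3\,\mathrm{OPT}+\varepsilon n^2$ from $O(n/\varepsilon)$ queries, and they show that the additive term is optimal. Their lower bound holds for every constant in front of OPT, so it does not distinguish among multiplicative factors. Does the query budget ever dictate this factor, and if so, which factor does it dictate?

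We answer this for the task of estimating the index. Here the factor is forced by a lack of information, and it can be located exactly.

**Definition 1.** An $(\alpha,\varepsilon)$-estimator is a randomized algorithm that queries $\sigma$ adaptively and, on every input, returns with probability at least $2/3$ a number $\widehat\Delta$ with $\mathrm{OPT}\le\widehat\Delta\le\alpha\,\mathrm{OPT}+\varepsilon n^2$.

### 1.1 Our contributions

The table lists the query complexity of $(\alpha,\varepsilon)$-estimation for fixed $\alpha$. The lower bounds assume that $\varepsilon$ is small and $n=\Omega(1/\varepsilon)$.

| Factor | Queries | Reference |
|---|---|---|
| $\alpha=3$ (in expectation) | $O(\varepsilon^{-2})$ | [8] and pair sampling |
| $\alpha>4/3$ | $O(\varepsilon^{-1})$ | Theorem 1 |
| any $\alpha$ | $\Omega(\varepsilon^{-1})$ | folklore, see Section 6 |
| $\alpha<4/3$ | $\Omega(\varepsilon^{-3/2})$ | Theorem 3 |
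| $\alpha<96/91$ | $\Omega(\varepsilon^{-2})$ | Theorem 4 |

On the algorithmic side, we introduce ACE (Adaptive Cost Estimation). With $Q$ queries it estimates the index within $(4/3+\delta)\mathrm{OPT}+O_\delta(n^2/Q)$, with no logarithmic factors. If $\mathrm{OPT}\ge T$, then $O_\delta(n^2/T)$ queries give a purely multiplicative $(4/3+\delta)$-approximation. Up to the constant, this is the number of random queries needed to hit one of $T$ hidden pairs.

On the information-theoretic side, we show that every factor below $4/3$ costs polynomially more queries. When $n=\Theta(1/\varepsilon)$, a factor below $96/91$ requires a constant fraction of all pairs.

We use one recent result as a black box: the integrality gap of the cluster LP is at most $4/3$ [4]. That proof is computer-assisted. It enters only through inequality (2), and any other bound on the gap can be substituted there.

Our results have limits. ACE estimates the index and does not output a partition, and we do not improve the best polynomial-time approximation ratio. The constant in Theorem 1 is very large. The case $\alpha=4/3$ and the exact exponent below $4/3$ remain open.

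## 2 Related work

The trade-off of [9] also appears in [8, 13]. A partition with purely additive error $\varepsilon n^2$ requires $\Omega(n/\varepsilon^2)$ queries [15]. Estimation of the index in data streams is studied in [2, 18]. In our model, Goldreich and Ron [17] distinguish $\mathrm{OPT}=0$ from $\mathrm{OPT}>\varepsilon n^2$ with $\widetilde O(1/\varepsilon)$ queries. In the language of property testing, we find the largest tolerance compatible with this query rate.

Cao et al. [10] introduced the cluster LP and proved, using line graphs, that its gap is at least $4/3$. García-Soriano and Schohn [14] rounded it within $1.3865$. Azizeddin and Kipouridis [4] reached $4/3$, and then $4/3-10^{-63}$ by adding a semidefinite program. So $4/3$ is not a barrier for polynomial time with full access to the input. A fractional solution of cost $(1+\delta)\mathrm{OPT}$ can be found in time $\widetilde O_\delta(n)$ from adjacency lists [11]. We have only pair queries, and our budget does not grow with $n$.

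Closest in spirit is Yoshida's theorem [19] that linear programming is optimal among constant-time algorithms for bounded-degree constraint satisfaction. It does not cover our setting, where degrees are arbitrary, the number of clusters is unbounded, and OPT may be negligible compared with the number of similar pairs.

Several of our ingredients adapt known ideas.

- Setting near-cliques aside goes back to sparse-dense decompositions and preclustering [3, 12].
- Iterative pricing was used for the cluster LP in [11].
- Our argument for confining a cluster to a small neighborhood follows [14].
- Optimizing a dense quadratic function by guessing on a sample is from [16].
- Our lower bounds combine the line graphs of [10] with cycle-finding [7], locally independent linear equations [6], and pairwise independent distributions [1].

**Preliminaries and notation.** Set $\sigma(u,u)=+1$. Write $\mu(S)=|S|/n$ and $\int_S f=\frac1n\sum_{u\in S}f(u)$, and identify sets with their indicators. Let
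$$N_u=\{v:\sigma(u,v)=+1\},\qquad d_u=\mu(N_u),\qquad m=\int d_u .$$
Let $\sigma(u,f)=\int\sigma(u,v)f(v)\,dv$ and $\sigma(f,g)=\int f(u)\sigma(u,g)\,du$. Then
$$\mathrm{opt}:=\frac{2\,\mathrm{OPT}}{n^2}=m-\max_{\mathcal C}\sum_{S\in\mathcal C}\sigma(S,S),$$
where $\mathcal C$ ranges over partitions. Splitting a cluster $S$ of an optimal partition does not help, so
$$\sigma(X,S\setminus X)\ge0\ \ (X\subseteq S),\qquad \mu(N_u\cap S)\ge\mu(S)/2\ \ (u\in S).\tag{1}$$

A *fractional cover* is a finite family of weights $z_i\ge0$ and functions $f_i:V\to[0,1]$ with $\sum_i z_if_i\le1$. Let $\mathrm{lp}=m-\sup\sum_iz_i\sigma(f_i,f_i)$, with the supremum over fractional covers.

**Fact** ([4, Theorem 1.1]). Let $z_S\ge0$, for $S\subseteq V$, satisfy $\sum_{S\ni u}z_S=1$ for all $u$. Let $x_{uv}=1-\sum_{S\ni u,v}z_S$. Then, summing over unordered pairs of distinct nodes,
$$\mathrm{OPT}\le\frac43\Big(\sum_{\sigma(u,v)=+1}x_{uv}+\sum_{\sigma(u,v)=-1}(1-x_{uv})\Big).$$

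Given a fractional cover, replace each $f_i$ by a random set containing each $u$ independently with probability $f_i(u)$, and fill the missing coverage with singletons. This does not decrease $\sum_i z_i\sigma(f_i,f_i)$. Hence
$$\mathrm{opt}\le\tfrac43\,\mathrm{lp}.\tag{2}$$

The Jaccard distance $j(u,v)=\mu(N_u\oplus N_v)/\mu(N_u\cup N_v)$ satisfies the triangle inequality. By rejection sampling, a uniform node of $N_u$ costs $1/d_u$ queries in expectation. A coin with bias $j(u,v)$ costs at most $2/\max(d_u,d_v)$.

Given an integer $k$, a *degree estimate* $\hat d_u$ is $k$ divided by the number of uniform draws needed to see $k$ elements of $N_u$. It satisfies $\mathbb E[1/\hat d_u]=1/d_u$. The event $\hat d_u\ge x$ can be decided with $k/x$ queries, and by Markov's inequality
$$\mathbb P(\hat d_u\ge x)\le d_u/x.\tag{3}$$

## 3 The ACE algorithm

ACE averages independent copies of the trial below and rescales the result. Cores and free nodes are defined in Section 4. Bands, scales and the number $g_u$ are defined in Section 5. Within a trial, each random object is generated when first needed and then remembered. All constants depend only on an accuracy parameter $\eta\le1/100$.

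> **Algorithm 1: one trial of ACE**
> 1. Draw $u,v\in V$ uniformly. If $\sigma(u,v)=-1$, return $0$.
> 2. Determine whether $u$ belongs to a core.
> 3. If $u$ is in a core $A$ with pivot $w$, draw $x\in N_u$ and $x'\in N_w$ uniformly and return $\mathbb I\{x\notin A\}+\mathbb I\{x'\in A\setminus N_u\}$.
> 4. Compute $\hat d_u$, its band, and the scale $D$ of the band. Draw a sequence $Z$ of $s\lceil1/D\rceil$ uniform nodes.
> 5. Search breadth-first from $u$ for $r$ steps along similar pairs, visiting only draws of $Z$ whose degree estimates are in the same band. If the search meets more than $H$ draws, in the band or not, return $0$.
> 6. For each visited node, including $u$, determine whether it is free and estimate its offer. Query all pairs of visited nodes.
> 7. Compute $g_u$ and return $1-g_u/\hat d_u$.

**Theorem 1.** For every $\delta>0$ there is a constant $C_\delta$ such that, for all $n$ and all $\varepsilon\in(0,1)$, ACE is a $(4/3+\delta,\varepsilon)$-estimator making at most $C_\delta/\varepsilon$ queries.

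Theorem 1 follows from (2) and the next result, which does not depend on [4].

**Theorem 2.** There is an absolute constant $C$ such that, for every $\eta\in(0,1/100]$, the constants of Algorithm 1 can be chosen so that the following holds on every input. A trial makes $O_\eta(1)$ queries in expectation, and its output $Y$ satisfies
$$\mathrm{lp}-C\eta\,\mathrm{opt}\le\mathbb E[Y]\le(1+C\eta)\,\mathrm{opt},\qquad \mathbb E[Y^2]=O_\eta(\mathrm{opt}).$$

**Proof sketch.** A node $u$ survives line 1 with probability $d_u$, so we can afford $O(1/d_u)$ queries on it. This pays for a constant number of random neighbors.

Samples of constant size cause errors proportional to $m$, which may be far larger than opt. We therefore first extract near-cliques, the cores, whose cost we sample directly. The other nodes have expected total degree $O_\eta(\mathrm{opt})$, so additive errors are affordable on them. A core affects these nodes only through a linear reward for joining it.

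On the other nodes we run an auction for a constant number of rounds. Sampled nodes bid for nearby clusters, and each node adjusts its price to the demand for it. The average of the bids is almost a fractional cover, and it is almost as good as the best partition. The share of $u$ in its value depends only on a small ball around $u$ in a random sample.

The analysis uses a *guarded* version of the trial, in which a wrong test or estimate is overridden using the true value. Guards are not part of the algorithm. We show that they matter with probability only a small multiple of opt. All proofs are in the appendix.

## 4 Core recovery

Let $\pi_1,\pi_2,\dots$ be independent uniform nodes. Let $i(u)$ be the first index with $\pi_{i(u)}\in N_u$, and call $w(u)=\pi_{i(u)}$ the *pivot* of $u$. We use two tests.

*Node test.* Node $u$ flips $k$ coins with bias $j(u,w(u))$. It passes if the fraction of heads is at most $\eta/2$. The guard makes it fail whenever $j(u,w(u))>\eta$. Let $A_i$ be the set of passing nodes with $i(u)=i$.

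*Pivot test.* For $w=\pi_i$, let
$$\varphi_i=\frac1{d_w}\Big(\mu(N_w\setminus A_i)+\int_{A_i}j(x,w)\,dx\Big).$$
To flip a coin with bias $\varphi_i$, draw $x\in N_w$, declare heads if $x\notin A_i$, and otherwise flip a fresh coin with bias $j(x,w)$. Index $i$ flips $k$ such coins. It passes if the fraction of heads is at most $\eta^2/2$. The guard makes it fail whenever $\varphi_i>\eta^2$.

**Definition 2.** A *core* is a nonempty set $A_i$ whose index passes. A node in no core is *free*, and $U$ is the set of free nodes.

For a core $A$ let $e(A)=\int_A\mu(N_u\oplus A)\,du$. Define
$$m_U=\int_Ud_u,\qquad \Psi=\sum_{\text{cores }A_i}\varphi_i\,d_{\pi_i}^2,\qquad \beta=m-\sum_A\sigma(A,A)=m_U+\sum_Ae(A).$$

**Lemma 1.** With guards, and for every $k$, we have $\sum_Ae(A)\le2\Psi$, $\ \mathbb E[\Psi]\le30\,\mathrm{opt}/\eta$, and $\mathbb E[m_U]\le40\,\mathrm{opt}/\eta^3$.

The *offer* of a node $u$ is
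$$o_u=\max\{0,\ \max_w\sigma(u,N_w)\}\in[0,d_u],$$
where $w$ ranges over the pivots of cores. For $W\subseteq U$ define
$$I(W)=\max\Big\{2\int_Xo+\sum_{S\in\mathcal C}\sigma(S,S)\Big\},\qquad F(W)=\sup\Big\{2\int_Wy\,o+\sum_iz_i\sigma(f_i,f_i)\Big\}.$$
The maximum is over $X\subseteq W$ and partitions $\mathcal C$ of $W\setminus X$. The supremum is over $z_i\ge0$ and $y,f_i:W\to[0,1]$ with $y+\sum_iz_if_i\le1$. The clusters of a maximizer of $I(W)$ satisfy (1).

**Lemma 2.** With guards, each core lies inside one cluster of any optimal partition. Moreover,
$$\mathrm{lp}-99\eta^2\Psi\le\beta-F(U)\qquad\text{and}\qquad\beta-I(U)\le\mathrm{opt}+99\eta^2\Psi.$$

## 5 An additive scheme for the free nodes

We first separate nodes of very different degrees. Fix $R\ge e$ and draw $\tau\in[0,1)$ uniformly. The *bands* are the intervals $[x,Rx)$ with $x=R^{i+\tau}$, $i\in\mathbb Z$. The *scale* of $[x,Rx)$ is $D=\min\{1,2Rx\}$.

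Every node has its own independent degree estimate, and guards will ensure $d_u/\hat d_u\in[1/2,3/2]$. A node whose estimate lies in a band of scale $D$ then satisfies
$$D/(4R)\le d_u\le D.\tag{4}$$
Let $\mathcal W$ be the partition of $U$ by bands.

**Lemma 3.** We have $\sum_{W\in\mathcal W}F(W)\le F(U)$ and $\mathbb E_\tau\sum_{W\in\mathcal W}I(W)\ge I(U)-\omega(R)\,m_U$, where $\omega(R)=\big(4+\ln(3\ln R)\big)/\ln R$.

The next lemma handles a single band.

**Lemma 4.** For every $\gamma>0$ there are integers $s,r,M\ge1$ with the following property. Let $D\in(0,1]$. Let $W$ be a set of nodes with $d_u\le D$ and with arbitrary offers in $[0,D]$. Let $Z$ be a sequence of $s\lceil1/D\rceil$ independent uniform nodes of $V$. Then one can define numbers $g_u\in[-MD,MD]$, for $u\in W$, such that
$$I(W)-\gamma D\mu(W)\le\mathbb E\int_Wg_u\le F(W)+\gamma D\mu(W).$$
Each $g_u$ is computed from $D$ and from the similarities, offers and positions in $Z$ of the following nodes: $u$, and the draws in $W$ that are joined to $u$ by a path of at most $r$ similar pairs through draws in $W$.

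Line 7 of Algorithm 1 applies this rule to the free nodes in the band of $u$, with the estimated offers truncated to $[0,D]$.

## 6 Lower bounds

For any $\alpha$, an estimator must distinguish the graph with no similar pairs from one containing a randomly placed $K_{a,a}$, where $a=\lceil2\sqrt\varepsilon\,n\rceil+1$. The second graph has $\mathrm{OPT}=a^2-a>\varepsilon n^2$, and a fixed pair is similar with probability $O(\varepsilon)$. So $\Omega(1/\varepsilon)$ queries are necessary, and the rate in Theorem 1 is optimal. The factor is optimal too.

**Theorem 3.** For every $1\le\alpha<4/3$ there are $c,C>0$ such that, if $\varepsilon\le c$ and $n\ge C/\varepsilon$, every $(\alpha,\varepsilon)$-estimator makes at least $c\,\varepsilon^{-3/2}$ queries in the worst case.

**Theorem 4.** For every $1\le\alpha<96/91$, the same holds with $c\,\varepsilon^{-2}$ in place of $c\,\varepsilon^{-3/2}$.

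**Proof sketch.** For Theorem 3, each node lies in two random cliques out of $2N$, where $N=\Theta(1/\varepsilon)$. The best partition keeps about a third of the similar pairs together. If instead the cliques are secretly two-colored, and each node lies in one clique of each color, then half of the pairs can be kept. The two costs are in ratio $4/3$.

The difficulty is that nearly all answers are negative, and these could reveal the coloring. We group the cliques into buckets containing one clique of each color, and we tell the algorithm whenever two queried nodes share a bucket. The remaining answers are then independent of the colors. The algorithm learns nothing until it finds a cycle among the buckets, which takes order of $N^{3/2}$ queries.

For Theorem 4, each node lies in four cliques with pairwise independent colors. Then order of $N$ nodes must be located before anything is learned.

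# APPENDIX

## A Probability bounds

By Hoeffding's inequality, the mean of $k$ independent coins exceeds its expectation by $x$ with probability at most $e^{-2kx^2}$, and likewise in the other direction. By the Chernoff bound, a degree estimate has $|d_u/\hat d_u-1|>x$ with probability $O(e^{-c_xk})$, where $c_x>0$ depends only on $x$.

We say that a guard *fires* if it changes an outcome. The guard of a node or pivot test can fire only if the bias exceeds the guard's threshold. In that case it fires with probability at most $\xi=e^{-k\eta^4/2}$, and the guarded outcome does not depend on the coins.

## B Supplementary material for Section 3

In this section, $O(\cdot)$ may depend on all constants of the algorithm.

### B.1 Two subroutines

**Core membership.** Without guards, deciding whether $u$ is in a core costs $O(1/d_u)$ queries in expectation. Finding $w=w(u)$ takes $i(u)$ queries, where $\mathbb E[i(u)]=1/d_u$. The node test takes at most $2k/d_u$.

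We run the pivot test only if $u$ passes. By Markov's inequality applied to the fraction of tails, this has probability at most $2(1-j(u,w))\le2d_w/d_u$. Deciding whether a node $x$ is in $A_{i(u)}$ takes at most $i(u)+2k/d_w$ queries in expectation, so the pivot test takes $O(i(u)+1/d_w)$. The claim follows. The same bound covers any further work of cost $O(i(u)+1/d_w)$ that is done only when $u$ passes.

**Offers.** Given $\hat d_u$ and $\gamma>0$, draw $k$ nodes $x\in N_u$. Keep those for which a fresh degree estimate is at least $\gamma\hat d_u/8$. For each kept $x$ that lies in a core, with pivot $w$, estimate $\sigma(u,N_w)$ as follows: multiply a fresh degree estimate of $w$ by the mean of $\sigma(u,v)$ over $k$ draws $v\in N_w$. Let $\hat o_u$ be the maximum of these numbers and $0$.

By (3), $x$ is kept with probability $O(d_x/\hat d_u)$, and it then costs $O(1/d_x)$. So the expected cost is $O(1/d_u+1/\hat d_u)$.

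Now fix the guarded cores and suppose $\hat d_u\le2d_u$. We claim that $|\hat o_u-o_u|\le\gamma d_u$, except with a probability that tends to $0$ as $k\to\infty$, uniformly over the input. There are at most $k$ pivots $w$, and for each the following holds up to an exponentially small probability.

- If $d_w\ge4d_u$, then $\sigma(u,N_w)\le-d_w/2$ and its estimate is negative.
- If $d_w<4d_u$, then the estimate is within $\gamma d_u$ of $\sigma(u,N_w)$.

It remains to check that the best pivot $w$ is found when $o_u>\gamma d_u$. In that case $d_w>\gamma d_u$, and its core $A$ has $\mu(N_u\cap A)\ge(\frac12-\eta^2)d_w\ge\gamma d_u/4$. Each $x\in A$ has $d_x\ge(1-\eta)d_w\ge\gamma d_u/2$, which is at least twice the threshold for being kept. So some node of $A$ is drawn and kept with probability tending to $1$.

### B.2 Proof of Theorem 2

**Constants and guards.** Choose $R$, and then $\gamma\le1/2$, so that $\omega(R)+(8R+2)\gamma\le\eta^4$. Take $s,r,M$ from Lemma 4. We choose $H$ later and $k$ last.

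We add two guards. The degree estimate used for bands is replaced by $d_u$ if $|d_u/\hat d_u-1|>\gamma/M$. The estimate $\hat o_u$ is replaced by $o_u$ if $|\hat o_u-o_u|>\gamma d_u$.

Let $Y^*$ be the output of the trial with all guards and without the cutoff in line 5. Since $\hat d_u\ge D/(2R)$, both $|Y|$ and $|Y^*|$ are at most $M'=2+2RM$.

**Bounding $\mathbb E[Y^*]$.** Condition on the cores. Because of line 1, each node $u$ is weighted by $d_u$.

Line 3 contributes
$$\sum_A\int_A\Big(\mu(N_u\setminus A)+\frac{d_u}{d_w}\,\mu(A\setminus N_u)\Big)du .$$
Here $|d_u/d_w-1|\le2\eta$. By Lemma 2, dissimilar pairs inside cores are errors of the optimal partition. So this contribution is within $2\eta\,\mathrm{opt}$ of $\sum_Ae(A)$.

Line 7 contributes $m_U-\mathbb E\int_Ug_ud_u/\hat d_u$. By (4), the sum of $D\mu(W)$ over the bands is at most $4Rm_U$. Three errors arise:

- replacing $d_u/\hat d_u$ by $1$ costs at most $4R\gamma m_U$;
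- Lemma 4 costs at most $4R\gamma m_U$;
- passing from estimated to true offers changes $\sum_WI(W)$ and $\sum_WF(W)$ by at most $2\gamma m_U$.

Together with Lemma 3, this gives
$$\beta-F(U)-2\eta\,\mathrm{opt}-\eta^4m_U\le\mathbb E[Y^*\mid\text{cores}]\le\beta-I(U)+2\eta\,\mathrm{opt}+\eta^4m_U .$$
By Lemmas 1 and 2, for an absolute constant $C_0$,
$$\mathrm{lp}-C_0\eta\,\mathrm{opt}\le\mathbb E[Y^*]\le(1+C_0\eta)\,\mathrm{opt}.\tag{5}$$

**Removing the guards.** Run both trials on the same randomness. They agree unless the guarded trial reaches the cutoff or evaluates a guard that fires. We show that
$$\mathbb P(Y\ne Y^*)\le\eta\,\mathrm{opt}/M'.\tag{6}$$

Consider first lines 2 and 3. Let $w=w(u)$, and let $\rho_v$ be the mean of $j(v,x)$ over $x\in N_v$. These lines run node tests on at most the following nodes: $u$, a further $k+1$ uniform nodes of $N_w$, and one uniform node of $N_u$. A node $x$ is tested only if $i(x)=i(u)$, so its guard can fire only if $j(x,w)>\eta$. By Markov's inequality and the triangle inequality, some guard fires with probability at most
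$$\xi\int d_u\,\mathbb E\Big[\frac{2j(u,w)+(k+1)\rho_w+\rho_u}{\eta}+\frac{\varphi_{i(u)}}{\eta^2}\Big]du\le\xi\Big(\frac{5(k+4)}{\eta}+\frac{15}{\eta^3}\Big)\mathrm{opt}.$$
The inequality uses (7) and (8) from Appendix C. The coefficient of opt tends to $0$ as $k\to\infty$.

Lines 4–7 are reached with probability $\mathbb E[m_U]\le40\,\mathrm{opt}/\eta^3$. Condition on $u$, on the pivot sequence, and on the guarded outcomes of all node and pivot tests. It suffices to make the conditional probability of a discrepancy an arbitrarily small constant.

All nodes in the band have degree at most $D$, and $Z$ has at most $2s/D$ draws. Counting paths of distinct draws, the search meets at most $\sum_{i\le r}(2s)^i$ draws in expectation. A large $H$, chosen independently of $k$, therefore makes the cutoff unlikely.

Below the cutoff, the trial evaluates at most $H+1$ guarded degree estimates, $H+1$ offers, and $(H+1)(k+1)(k+2)$ tests. A test whose guard can fire has a guarded outcome that ignores its coins. So under our conditioning it still fires with probability at most $\xi$. By Appendices A and B.1 and a union bound, the probability that any guard fires tends to $0$ as $k\to\infty$. This proves (6).

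**Moments.** By (6), $|\mathbb E[Y]-\mathbb E[Y^*]|\le2\eta\,\mathrm{opt}$. With (5), this gives the bounds on $\mathbb E[Y]$. By Lemma 1,
$$\mathbb P(Y\neq0)\le\mathbb P(Y\ne Y^*)+\mathbb E\Big[m_U+2\sum_Ae(A)\Big]=O(\mathrm{opt}).$$
Since $|Y|\le M'$, we get $\mathbb E[Y^2]=O(\mathrm{opt})$.

**Bounding the number of queries.** Here there are no guards. Lines 2 and 3 cost $O(1/d_u)$ by Appendix B.1.

We charge for lines 4–7 whether or not $u$ is free. The set of visited nodes is then independent of the randomness that defines the cores. Line 4 costs $k/d_u$. Given $D$, line 5 costs $O(1/D)$, because membership in the band is decided with $2Rk/D$ queries.

When a node $v\ne u$ is first met, (3) shows that it falls in the band with probability at most $2Rd_v/D$. It then costs $O(1/d_v+1/D)$ in line 6. Thus each of the at most $H$ nodes met costs $O(1/D)$ in expectation, and $u$ costs $O(1/d_u+1/D)$.

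Finally, $\mathbb E[1/D]\le\mathbb E[1/\hat d_u]=1/d_u$. The expected cost of a trial is therefore $1+\int d_u\cdot O(1/d_u)=O(1)$. ∎

### B.3 Proof of Theorem 1

Let $\bar Y$ be the mean of $\lceil K/\varepsilon\rceil$ trials. By Chebyshev's inequality,
$$\mathbb P\big(|\bar Y-\mathbb E[Y]|>\eta(\mathrm{opt}+\varepsilon)\big)\le\frac{O(\mathrm{opt})\,\varepsilon}{K\eta^2(\mathrm{opt}+\varepsilon)^2}\le\frac1{10}$$
for a large constant $K$. ACE gives up if it exceeds ten times our bound on the expected number of queries, which has probability at most $1/10$.

If neither event occurs, Theorem 2 and (2) give
$$\big(\tfrac34-(C+1)\eta\big)\mathrm{opt}\le\bar Y+\eta\varepsilon\le\big(1+(C+1)\eta\big)\mathrm{opt}+2\eta\varepsilon .$$
ACE returns
$$\widehat\Delta=\frac{n^2}2\cdot\frac{\bar Y+\eta\varepsilon}{3/4-(C+1)\eta}.$$
For $\eta$ small enough in terms of $\delta$, we have $\mathrm{OPT}\le\widehat\Delta\le(4/3+\delta)\mathrm{OPT}+\varepsilon n^2$. ∎

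## C Supplementary material for Section 4

### C.1 Proof of Lemma 1

Recall that $\rho_u$ is the mean of $j(u,x)$ over $x\in N_u$. We first show that
$$\Lambda:=\int d_u\rho_u=\iint_{v\in N_u}j(u,v)\le5\,\mathrm{opt}.\tag{7}$$
Fix an optimal partition. For $u$ in cluster $S$ let $c_u=\mu(N_u\oplus S)$, so that $\int c_u=\mathrm{opt}$. Similar pairs in different clusters contribute at most opt to $\Lambda$. For $u,v\in S$, (1) gives $j(u,v)\le2(c_u+c_v)/\mu(S)$. So $S\times S$ contributes at most $4\int_Sc_u$, and (7) follows.

The pivot $w(u)$ is uniform in $N_u$. Hence
$$\int d_u\,\mathbb E[j(u,w(u))]=\int d_u\,\mathbb E[\rho_{w(u)}]=\Lambda .$$

Condition on $w(u)=w$ and take $x\in N_w$. Then $i(x)\ne i(u)$ exactly when an element of $N_x\setminus N_u$ appears before the first element of $N_u$. This event is independent of the value $w$. Its probability is at most $j(x,u)\le j(x,w)+j(u,w)$.

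If $i(x)=i(u)$, Markov's inequality shows that $x$ fails its test with probability at most $2j(x,w)/\eta$. This also holds with the guard, since the bound exceeds $1$ when $j(x,w)>\eta$. Thus
$$\mathbb E[\varphi_{i(u)}\mid w(u)=w]\le j(u,w)+(2+2/\eta)\rho_w ,$$
and therefore
$$\int d_u\,\mathbb E[\varphi_{i(u)}]\le(3+2/\eta)\Lambda\le15\,\mathrm{opt}/\eta.\tag{8}$$

A node is free only if it fails its test or its index fails. Markov's inequality gives
$$\mathbb E[m_U]\le\frac2\eta\Lambda+\frac2{\eta^2}\cdot\frac{15\,\mathrm{opt}}\eta\le\frac{40\,\mathrm{opt}}{\eta^3}.$$

Let $A=A_i$ be a core, with pivot $w$ and $\varphi=\varphi_i\le\eta^2$. Then $A\subseteq N_w$ and $\mu(N_w\setminus A)\le\varphi d_w$. Each $u\in A$ has $j(u,w)\le\eta$. Hence $d_u\ge(1-\eta)d_w$ and $\mu(N_u\oplus N_w)\le2j(u,w)d_w$. It follows that
$$\mu(N_u\oplus A)\le4\eta\,\mu(A)\quad(u\in A),\qquad e(A)\le2\varphi d_w^2.\tag{9}$$
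This gives $\sum_Ae(A)\le2\Psi$. Also $d_w^2\le2\int_Ad_u$, so $\Psi\le2\int d_u\varphi_{i(u)}$, and (8) bounds $\mathbb E[\Psi]$. ∎

### C.2 Proof of Lemma 2

Fix an optimal partition and a core $A$, with $w$ and $\varphi$ as above. Put $a=\mu(A)$ and $\theta=4\eta$.

**Cores are not split.** If we made $A$ a cluster by itself, the errors on ordered pairs meeting $A$ would have measure at most $2\theta a^2$, by (9). Other pairs would be unaffected. So the optimal partition has errors of measure at most $2\theta a^2$ on $A\times A$.

Dissimilar pairs in $A\times A$ have measure at most $\theta a^2$. Hence the separated pairs have measure at most $3\theta a^2$, and some cluster $S$ has $\mu(S\cap A)\ge(1-3\theta)a$. Applying (1) with $X=S\cap A$, and using (9), gives $\mu(S\setminus A)\le2\theta a$.

Suppose some $v\in A$ lies in another cluster $S'$. Then $\sigma(v,S)\ge(1-7\theta)a$, while $\sigma(v,S'\setminus\{v\})\le4\theta a$. Since $11\theta<1$, moving $v$ to $S$ improves the partition. This is a contradiction, so $A\subseteq S$.

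Applying (1) again,
$$\mu(S\setminus A)\le2e(A)/a\le9\varphi d_w<a.$$
In particular no cluster contains two cores, because each would be smaller than the other.

**Linearization.** Let $y:U\to[0,1]$ have $\int y\le9\varphi d_w$. Since $|\sigma(u,A)-\sigma(u,N_w)|\le\varphi d_w$,
$$\Big|\sigma(A+y,A+y)-\sigma(A,A)-2\int y(u)\sigma(u,N_w)\,du\Big|\le(81+18)\varphi^2d_w^2\le99\eta^2\varphi d_w^2.\tag{10}$$

For the second inequality of the lemma, apply (10) with $y=S\setminus A$ to each optimal cluster $S$ that contains a core $A$. Let $X$ be the union of the sets $S\setminus A$. The other clusters partition $U\setminus X$, so
$$m-\mathrm{opt}\le\sum_A\sigma(A,A)+I(U)+99\eta^2\Psi .$$

For the first inequality, take $(y,z_i,f_i)$ feasible for $F(U)$. We may assume $y=0$ wherever $o=0$. Write $y=\sum_Ay_A$ by assigning each node to a core that attains its offer.

A node assigned to $A$ has $\mu(N_u\cap A)\ge(\frac12-\eta^2)d_w\ge a/4$. Hence $\int y_A\le4e(A)/a\le9\varphi d_w$. The functions $A+y_A$ with weight $1$, together with the pairs $(z_i,f_i)$, form a fractional cover of $V$. By (10),
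$$m-\mathrm{lp}\ge\sum_A\sigma(A,A)+F(U)-99\eta^2\Psi .\qquad∎$$

## D Supplementary material for Section 5

### D.1 Proof of Lemma 3

Solutions on disjoint sets can be combined, which gives the first claim.

For the second, split the clusters of a maximizer of $I(U)$ by bands. The loss is at most the measure of the ordered similar pairs that become separated. Let $K=\ln R$.

If a cluster $S$ contains $u,v$ with $d_v>Kd_u$, then $\mu(S)\le2d_v/K$ by (1). So ordered pairs in a common cluster with degree ratio above $K$ have measure at most $4m_U/K$.

For any other pair, the estimates have ratio at most $3K$. They fall in different bands with probability at most $\ln(3K)/\ln R$. Similar pairs in $U$ have measure at most $m_U$, and the claim follows. ∎

### D.2 Computing a bid

A *batch of size $t$* is a sequence of $t\lceil1/D\rceil$ independent uniform nodes. For a batch, $\hat\sigma(u,f)$ denotes the mean of $\sigma(u,v)f(v)$ over its draws $v$. If $f:V\to[0,1]$ is fixed and its support has measure at most $LD$, a variance computation gives
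$$\mathbb E|\hat\sigma(u,f)-\sigma(u,f)|\le D\sqrt{L/t}.\tag{11}$$

**Lemma 5.** For all $L\ge1$ and $\zeta>0$ there is $t$ with the following property. Let $\mu(B)\le LD$, let $p:B\to[0,2D]$, and put $\Phi(f)=\sigma(f,f)-\int pf$. From a batch of size $t$ one can construct $f:B\to[0,1]$ with
$$\mathbb E[\Phi(f)]\ge\max_{S\subseteq B}\Phi(S)-\zeta D^2 .$$
The value $f(u)$ is computed from the similarities, the values of $p$, and the positions in the batch of $u$ and of the draws in $B$.

*Proof.* Divide the batch into $\ell$ batches of size $t_1$ and two of size $t_2$. A *guess* $\Gamma$ assigns a bit to each draw of the first $\ell$ batches that lies in $B$, and $0$ to the other draws. For each guess, define successively
$$h_{i-1}=\frac1\ell\Big(\sum_{i'<i}T_{i'}+(\ell-i+1)\Gamma\Big),\qquad T_i=\{u\in B:\ 2\hat\sigma_i(u,h_{i-1})>p_u\},$$
where $\hat\sigma_i$ uses batch $i$. Only the values of $h_{i-1}$ on batch $i$ are needed. The guess yields the *candidate* $\frac1\ell\sum_iT_i$.

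Let $S$ maximize $\Phi$, and consider the guess that agrees with $S$. Each $h_i$ then extends to a function on $B$, with $h_0=S$ and with $h_\ell$ equal to the candidate. Moreover, $h_{i-1}$ is independent of batch $i$. Since $h_i-h_{i-1}=(T_i-S)/\ell$,
$$\Phi(h_i)-\Phi(h_{i-1})\ge\frac1\ell\int_B\big(2\sigma(u,h_{i-1})-p_u\big)(T_i-S)(u)\,du-\frac{\mu(B)^2}{\ell^2}.$$
With $\hat\sigma_i$ in place of $\sigma$, the integrand would be nonnegative. By (11), this candidate therefore has expected value at least
$$\Phi(S)-\big(2L^{3/2}/\sqrt{t_1}+L^2/\ell\big)D^2 .$$
Choose $\ell$ and $t_1$ so that the loss is at most $\zeta D^2/2$.

Estimate $\Phi$ for every candidate using the last two batches. For $\sigma(f,f)$, average over pairs with one draw from each batch. For $\int pf$, average over one batch. The estimate is unbiased, with variance at most $14L^3D^4/t_2$.

The expected number of guesses is at most $(1+\mu(B))^{2\ell t_1/D}\le e^{2\ell t_1L}$. So the largest estimation error has expectation at most $(14L^3e^{2\ell t_1L}/t_2)^{1/2}D^2$. For large $t_2$ this is at most $\zeta D^2/4$. Return the candidate with the best estimate, breaking ties lexicographically. ∎

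### D.3 Proof of Lemma 4

We prove the lemma for $\gamma\le1$ with $6\gamma$ in place of $\gamma$, which suffices. The sequence $Z$ is cut into independent batches, whose sizes sum to $s$.

**Bidders.** The first batch has size $b$, and its draws in $W$ are the *bidders*. A bidder is *within distance $i$* of $u\in W$ if it is reached from $u$ by at most $i$ similar pairs, passing only through bidders.

By counting paths, the expected number of bidders within distance $5$ of $u$ is at most $\sum_{i\le5}(2b)^i$. Call $u$ *crowded* if there are more than $L$ of them. For a bidder $a$, let $B_a$ be the set of uncrowded $u\in W$ that have $a$ within distance $3$.

Each node is in at most $L$ of the sets $B_a$. Also $\mu(B_a)\le LD$. Indeed, every node of $B_a$ is similar to a bidder within distance $2$ of $a$. All such bidders are within distance $5$ of any one node of $B_a$, so there are at most $L$ of them.

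**Bidders see most of an optimal solution.** Let $(X,\mathcal C)$ attain $I(W)$. Take $S\in\mathcal C$ with $\mu(S)\ge\gamma D$. Let $a$ be the first bidder in $S$, and put $S^*=S\cap B_a$. If there is no such bidder, or if $\mu(S)<\gamma D$, put $S^*=\emptyset$.

Measure sets relative to $S$, and let $S_1=N_a\cap S$, which has measure at least $1/2$. Let $S_2$ consist of the nodes of $S\setminus S_1$ whose neighbors in $S_1$ have measure less than $1/20$. If $S_2$ has measure $x>0$, then (1) gives
$$\frac{1-x}2\le\frac1{20}+\frac12-x,$$
so $x\le1/10$. Hence the neighbors of any $u\in S$ in $S\setminus S_2$ have measure at least $2/5$.

It follows that two independent uniform nodes of $S$ complete a path of length at most $3$ from $u$ to $a$ with probability at least $\frac25\cdot\frac1{20}$. The number of bidders in $S$ is binomial with mean at least $b\gamma$. Given this number, they are independent and uniform in $S$. So we can choose $b$, and then $L$, such that $\mathbb P(u\notin S^*)\le\gamma$ for every $u$ in a cluster of measure at least $\gamma D$.

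Deleting a set $E$ from $S$ lowers $\sigma(S,S)$ by at most $2D\mu(E)$. Clusters of measure below $\gamma D$ have $\sigma(S,S)\le\gamma D\mu(S)$. Therefore
$$I^*:=2\int_Xo+\sum_{S\in\mathcal C}\sigma(S^*,S^*)\quad\text{satisfies}\quad\mathbb E[I^*]\ge I(W)-2\gamma D\mu(W).\tag{12}$$

**The auction.** Let $h=\gamma/L^2$ and $T=\lceil3/(h\gamma)\rceil$. Start with prices $p^1=0$ on $W$. Round $t=1,\dots,T$ uses a fresh batch and has three steps.

1. Each bidder $a$ computes $f_a^t$ by Lemma 5, with $B=B_a\cap\{p^t\le2D\}$ and $\zeta=\gamma/b$.
2. Each node sets $y^t_u=\mathbb I\{2o_u>p^t_u\}$. The total demand is $c^t=y^t+\sum_af_a^t$.
3. Prices become $p^{t+1}=\max\{0,\ p^t+hD(c^t-1)\}$.

Let $G^t=2\int y^to+\sum_a\sigma(f^t_a,f^t_a)$, and let $\bar G$ be its mean over the rounds.

**Upper bound on $\bar G$.** We have $|c^t-1|\le L$, and $c^t_u=0$ whenever $p^t_u>2D$. So prices never exceed $3D$. Hence
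$$\sum_t(c^t-1)\le p^{T+1}/(hD)\le3/h ,$$
and the mean demand for each node is at most $1+\gamma$. Averaging over rounds and dividing by $1+\gamma$ gives a feasible solution for $F(W)$. Since $F(W)\le2D\mu(W)$,
$$\bar G\le(1+\gamma)F(W)\le F(W)+2\gamma D\mu(W).$$

**Lower bound on $\bar G$.** Deleting nodes with price above $2D$ from a set $S$ never lowers $\sigma(S,S)-\int_Sp^t$. So the guarantee of Lemma 5 holds against all subsets of $B_a$.

Compare the bidder chosen for $S$ with $S^*$, every other bidder with $\emptyset$, and $y^t$ with $X$. These sets are disjoint, and prices are nonnegative. The expected number of bidders is at most $2b\mu(W)/D$. Thus
$$\mathbb E\Big[G^t-\int_Wp^tc^t\Big]\ge\mathbb E\Big[I^*-\int_Wp^t\Big]-2\gamma D\mu(W).$$
The price update gives
$$(p^{t+1})^2\le(p^t)^2+2hD\,p^t(c^t-1)+h^2D^2L^2 .$$
Summing over $t$ yields $\frac1T\sum_tp^t(c^t-1)\ge-\gamma D$ at every node. With (12), we obtain
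$$\mathbb E[\bar G]\ge I(W)-5\gamma D\mu(W).$$

**The local shares.** We have $\bar G=\int_W\bar g_u$, where
$$\bar g_u=\frac1T\sum_t\Big(2y^t_uo_u+\sum_af^t_a(u)\,\sigma(u,f_a^t)\Big).$$
Note that $|\bar g_u|\le MD$ for $M=L^2+2$. Define $g_u$ by replacing $\sigma$ with $\hat\sigma$ from a final batch of size at least $L^3/\gamma^2$, and truncating to $[-MD,MD]$. By (11), $\mathbb E|g_u-\bar g_u|\le\gamma D$. This proves the two inequalities.

Membership of $u$ in the sets $B_a$ depends on draws within $5$ steps of $u$. The value $f^t_a(u)$ depends on $p^t_u$ and on the draws in $B_a$ with their current prices. These draws are within $6$ steps of $u$. By induction on $t$, the radius $r=6T+5$ suffices. ∎

## E Supplementary material for Section 6

### E.1 The two distributions

We prove Theorems 3 and 4 together. Let $(\kappa,q)=(2,2)$ for Theorem 3 and $(\kappa,q)=(4,3)$ for Theorem 4. Let $\lambda$ be a large multiple of $\kappa$.

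There are $n_0=qN\lambda/\kappa$ *items*, each with $\kappa$ *ports*. Every port has an independent uniform *bucket* in $[N]$ and a *color* in $\mathbb F_q$. The pair (bucket, color) is its *label*. Two items are similar if they have ports with equal labels.

Colors are independent of buckets, and independent across items. In the *null* distribution all colors are independent and uniform. In the *planted* distribution, the colors of an item are
$$(a,\ a+1)\quad\text{if }\kappa=2,\qquad(a,\ b,\ a+b,\ a-b)\quad\text{if }\kappa=4,$$
with $a,b$ uniform in $\mathbb F_q$. Every planted item has a port of color $0$. Any $\kappa/2$ of its colors are independent and uniform.

**Lemma 6.** Let $P=qN\lambda^2$. For every $\delta>0$, all large $\lambda$, and all $N$ large in terms of $\lambda$, each of the following holds with probability at least $0.99$:
$$\text{planted: }\ 2\,\mathrm{OPT}\le\Big(1-\frac q{\kappa^2}+\delta\Big)P,\qquad\text{null: }\ 2\,\mathrm{OPT}\ge\Big(1-\frac1{2\kappa-1}-\delta\Big)P .$$

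*Proof.* We count ordered pairs, including the diagonal, without normalization. Let $\ell_K$ be the number of ports with label $K$. In both distributions it has mean $\lambda$ and variance at most $\kappa\lambda$. So $\mathbb E|\ell_K^2-\lambda^2|=O(\lambda^{3/2})$, and with probability $1-O(\lambda^{-1/4})$,
$$\sum_K|\ell_K^2-\lambda^2|\le\lambda^{-1/4}P.\tag{13}$$

*Planted case.* There are at most $\sum_K\ell_K^2$ similar pairs. Assign each item to one of its labels of color $0$. This gives at most $N$ cliques, which keep at least $n_0^2/N=(q/\kappa^2)P$ pairs together.

*Null case.* Consider the bipartite incidence multigraph of items and labels. It has $O_\lambda(1)$ cycles of length at most $6$ in expectation. With probability $1-o(1)$ as $N\to\infty$, at most $\ln N$ items lie on such cycles, and all $\ell_K\le\ln N$.

Delete these items, which does not increase OPT. At least $\sum_K\ell_K^2-\kappa n_0-o(N)$ similar pairs remain. An item without label $K$ is now similar to at most one item with label $K$.

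Let $S$ be an optimal cluster. By (1), some label is carried by at least $|S|/(2\kappa)$ of its items. Let $X$ be the set of items of $S$ carrying that label. If $X\ne S$, then $\sigma(X,S\setminus X)\ge0$ forces $|X|\le2$, and so $|S|\le4\kappa$. Thus every larger cluster lies within one label, and we assign it to that label. If $s_K$ items are assigned to $K$, then
$$2\,\mathrm{OPT}\ge\sum_K\ell_K^2-\sum_Ks_K^2-5\kappa n_0-o(N).\tag{14}$$

Put $\zeta=\sqrt{\kappa/\lambda}$. Apply Hoeffding's inequality and a union bound over the $2^{qN}$ sets of labels. With probability $1-o(1)$, every set of $xqN$ labels touches at most $n_0(1-(1-x)^\kappa+\zeta)$ items.

Let $\psi:[0,1]\to[0,1]$ be the step function that lists the numbers $\min\{s_K/\lambda,1\}$ in decreasing order. Let $\psi_0(x)=(1-x)^{\kappa-1}$. Then $\int_0^x(\psi-\psi_0)\le\zeta$ at the breakpoints, and hence for all $x$, because this integral is convex between breakpoints.

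The function $(\psi+\psi_0)/2$ is nonincreasing with values in $[0,1]$, so it is a mixture of indicators of intervals $[0,x]$. Therefore
$$\int_0^1\psi^2\le\int_0^1\psi_0^2+2\zeta=\frac1{2\kappa-1}+2\zeta .$$
Since $s_K\le\ell_K$, (13) gives $\sum_Ks_K^2\le\big(\frac1{2\kappa-1}+2\zeta+\lambda^{-1/4}\big)P$. Substitute this in (14), and note that $\kappa n_0=P/\lambda$. ∎

### E.2 Indistinguishability

**Lemma 7.** For fixed $\lambda$ there is $c>0$ such that the following holds for large $N$. Suppose an algorithm makes at most $cN^{3/2}$ queries if $\kappa=2$, or at most $cN^2$ queries if $\kappa=4$. Then its outputs under the two distributions have total variation distance at most $0.2$.

*Proof.* We may assume that the algorithm is deterministic. We give it a stronger oracle. A *comparison* takes ports of two different items and reports whether their buckets are equal. If they are, both items become *exposed*. An item also becomes exposed once it has taken part in $\lfloor N/2\rfloor$ comparisons.

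The oracle reveals the buckets of all ports of exposed items. It then reveals the color difference of any two such ports in the same bucket. A similarity query is answered by $\kappa^2$ comparisons. Let $Q$ bound the number of comparisons.

*Few items are exposed.* Take a port of an unexposed item. Condition on the transcript, on all colors, and on all other buckets. The only constraints on its bucket are at most $N/2$ inequalities. So it takes any given value with probability at most $2/N$.

The expected number of exposed items is therefore at most $4Q/N+2Q/\lfloor N/2\rfloor\le9Q/N$. With probability at least $0.9$, it is at most $e_0=90Q/N$.

*Only obstructions carry information.* An *obstruction* is a nonempty set of ports that contains

- either no port or more than $\kappa/2$ ports of each item, and
- either no port or at least two ports of each bucket.

Fix the buckets and a set $E$ of items whose ports contain no obstruction. A nontrivial linear function of the within-bucket color differences on $E$ has the form $\sum_pa_p\,\mathrm{color}(p)$, where $a\ne0$ sums to zero in each bucket. The support of $a$ is not an obstruction. So some item has between $1$ and $\kappa/2$ nonzero coefficients, and the function is uniform under both distributions.

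Hence the color differences on $E$ have the same law in both cases, and any transcript with exposed set $E$ has the same probability in both. It remains to show that, under the null distribution, the first $e_0$ exposed items contain an obstruction with probability at most $0.1$.

*The case $\kappa=2$.* View items as edges between buckets. An obstruction contains a cycle, possibly a loop or a double edge. When an item is exposed, reveal last a port that was not in the comparison causing the exposure. Its bucket equals one already revealed with probability at most $2e_0\cdot2/N$. If it does not, the new edge creates no cycle. So a cycle appears with probability at most $4e_0^2/N$. This is at most $0.1$ when $Q\le N^{3/2}/600$.

*The case $\kappa=4$.* An obstruction on $j$ items has between $3j$ and $4j$ ports. When these are listed in order, at least $3j/2$ of them repeat an earlier bucket. For $4j\le N$, the expected number of such obstructions in the whole instance is at most
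$$\binom{n_0}j2^{4j}\cdot2^{4j}\Big(\frac{4j}N\Big)^{3j/2}\le\Big(2^{11}e\,\frac{n_0}N\sqrt{\frac jN}\Big)^j .$$
Since $n_0/N$ is a constant, the sum over $1\le j\le c_0N$ is at most $0.1$ for some $c_0>0$. So $Q\le c_0N^2/90$ suffices. ∎

### E.3 Proof of Theorems 3 and 4

The ratio
$$\frac{1-1/(2\kappa-1)}{1-q/\kappa^2}$$
equals $4/3$ for $(\kappa,q)=(2,2)$ and $96/91$ for $(\kappa,q)=(4,3)$. Given $\alpha$ below this ratio, fix $\delta$ and $\lambda$ in Lemma 6 so that the null bound exceeds $\alpha$ times the planted bound by a positive constant multiple of $P$.

For $n\ge n_0$, replace each item by $t=\lfloor n/n_0\rfloor$ mutually similar copies, and add isolated nodes to reach $n$. This multiplies OPT by exactly $t^2$. For the upper bound, keep copies together. For the lower bound, restrict any partition to one random copy of each item. A query to the new instance needs at most one query to the old one.

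Since $t\ge n/(2n_0)$, we have $t^2P\ge\kappa^2n^2/(4qN)$. So the null bound on OPT exceeds $\alpha$ times the planted bound by at least $c_1n^2/N$, where $c_1>0$ depends only on $\alpha$.

Take $N=\lfloor c_1/(2\varepsilon)\rfloor$. This is large when $\varepsilon$ is small, and $n\ge n_0$ holds when $n\ge C/\varepsilon$. The gap is now more than $\varepsilon n^2$. Thresholding the output of an $(\alpha,\varepsilon)$-estimator therefore distinguishes the two distributions with advantage at least $1/3-0.02>0.2$. By Lemma 7, the estimator makes $\Omega(\varepsilon^{-3/2})$ queries when $\kappa=2$, and $\Omega(\varepsilon^{-2})$ queries when $\kappa=4$. ∎
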